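# A Short Proof of the Error Bound for Joint Network Topology Inference with Hidden Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of *several* related graphs from stationary Gaussian signals when some nodes are *hidden*. The main theorem of Navarro, Rey, Buciulea, Marques, and Segarra bounds the error of a convex program for this task. We give a short, self-contained proof of that theorem. One moment computation with chi-squared variables controls the sampling error, and the triangle inequality then controls the estimation error. The argument also gives a smaller error constant and holds for every sample size.

## I. Introduction

Graphs describe the dependencies in many kinds of data, but their edges often have to be inferred from measurements at the nodes. When these measurements are *graph stationary*, their covariance commutes with the matrix that represents the graph. The graph can then be estimated by seeking a sparse matrix that nearly commutes with the sample covariance [3].

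In practice there may be *multiple related networks*, and some nodes may never be measured. Navarro *et al.* [1] handle both difficulties with one convex program, in which auxiliary matrices absorb the effect of the hidden nodes. Their main result, [1, Theorem 2], bounds the $\ell_1$ error of the estimated graphs with high probability.

The proof in [1, Appendix B] has two parts. The probabilistic part shows that the true graphs are feasible, using a concentration lemma whose proof is deferred to [2, Claim 2]. The deterministic part embeds the program in a one-parameter family, constructs a dual certificate, applies Lagrangian duality, and takes a limit in the parameter, again with the help of [2]. We replace each part with a direct argument and import no result from either paper.

**Related work and contributions.** The closest earlier proofs are those of [1] and of its fully observed predecessor [2], which build on the dual certificates of [4]. Guarantees for modified single-graph estimators appear in [5], [6], and refined Frobenius-norm bounds for a single sample covariance in [7]. We know of no other proof of [1, Theorem 2].

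Three ideas below are borrowed. Pairing the true graphs with the *estimated* auxiliary matrices to obtain a feasible point is due to [1]. The deterministic step is the "tube and cone" argument of compressed sensing [8], [9], in its form for analysis operators [10]. Decoupling a Gaussian sample covariance by a rotation is taken from Levina and Vershynin [11, Lemma 3.2]. All three are carried out in full here. Our contributions are the following.

- We reduce the sampling error of all the graphs together to the moments of chi-squared variables. No concentration theorem, truncation, or union bound is needed.
- We obtain the error bound without auxiliary programs, dual certificates, duality, or limits.
- We prove an explicit finite-sample statement that implies [1, Theorem 2] at full strength.

Section II collects notation and three Gaussian facts. Section III describes the estimator, Section IV states the results, and Section V concludes. The proofs are in the appendices.

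## II. Fundamentals

**Notation.** For a matrix $\mathbf Y$, we write $\|\mathbf Y\|_1$ for the sum of the absolute values of its entries and $\|\mathbf Y\|_{1\to1}$ for the operator norm induced by the $\ell_1$ norm. Its pseudoinverse is $\mathbf Y^\dagger$, and its extreme singular values are $\sigma_{\max}(\mathbf Y)$ and $\sigma_{\min}(\mathbf Y)$. The restriction of a vector $\mathbf y$ to an index set $\mathcal C$ is $\mathbf y_{\mathcal C}$. For a random variable $Z$, we let $\|Z\|_{L^q}:=(\mathbb E|Z|^q)^{1/q}$.

**Graph stationarity.** An undirected graph is represented by a symmetric graph shift operator (GSO) $\mathbf S$, here its weighted adjacency matrix. A zero-mean random signal is stationary in $\mathbf S$ if its covariance $\mathbf C$ is a polynomial in $\mathbf S$. We use only the consequence $\mathbf C\mathbf S=\mathbf S\mathbf C$.

**Gaussian facts.** Besides the inequalities of Jensen, Minkowski, and Markov, we need three elementary facts.

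*(F1)* If $\mathbf X,\mathbf X'$ are independent copies of a zero-mean Gaussian array, then $(\mathbf X\pm\mathbf X')/\sqrt2$ are again two independent copies. Indeed, they are jointly Gaussian and uncorrelated, and each has the covariance of $\mathbf X$.

*(F2)* If $\mathbf g,\mathbf g'\in\mathbb R^m$ are independent standard Gaussian vectors, then $(\mathbf g^\top\mathbf g')^2=AB$ with independent $A\sim\chi^2_m$ and $B\sim\chi^2_1$. To see this, take $A=\|\mathbf g\|_2^2$ and note that $\mathbf g^\top\mathbf g'/\|\mathbf g\|_2$ is standard Gaussian conditionally on $\mathbf g$.

*(F3)* If $A\sim\chi^2_m$ and $q$ is a positive integer, then $\|A\|_{L^q}\le m+q-1$. This is the inequality of arithmetic and geometric means applied to $\mathbb EA^q=m(m+2)\cdots(m+2q-2)$.

## III. Joint graph learning with hidden nodes as a convex program

We recall the setting of [1]. There are $K$ graphs on a common node set, with GSOs $\mathbf S^{*(k)}$ and signal covariances $\mathbf C^{(k)}$. The nodes are divided into an observed set $\mathcal O$ of size $O\ge2$ and a hidden set $\mathcal H$. In terms of the corresponding blocks, let

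$$
\mathbf S_k^*:=\mathbf S^{*(k)}_{\mathcal O\mathcal O},\qquad \mathbf C_k:=\mathbf C^{(k)}_{\mathcal O\mathcal O},\qquad \mathbf P_k^*:=\mathbf C^{(k)}_{\mathcal O\mathcal H}\mathbf S^{*(k)}_{\mathcal H\mathcal O}.
$$

The targets are the matrices $\mathbf S_k^*$. Under stationarity, the observed block of $\mathbf C^{(k)}\mathbf S^{*(k)}=\mathbf S^{*(k)}\mathbf C^{(k)}$ reads

$$
\mathbf C_k\mathbf S_k^*-\mathbf S_k^*\mathbf C_k+\mathbf P_k^*-\mathbf P_k^{*\top}=\mathbf 0. \tag{1}
$$

For graph $k$, the observed parts of $R_k$ signals form the columns of $\mathbf X_k\in\mathbb R^{O\times R_k}$, and $\hat{\mathbf C}_k:=\mathbf X_k\mathbf X_k^\top/R_k$. Given nonnegative weights, the estimator [1, Eq. (5)] is

$$
\begin{aligned}
\min_{\{\mathbf S_k,\mathbf P_k\}}\quad&\sum_k\alpha_k\|\mathbf S_k\|_1+\sum_{k<k'}\beta_{k,k'}\|\mathbf S_k-\mathbf S_{k'}\|_1+f(\mathbf P_1,\dots,\mathbf P_K)\\
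\text{s.t.}\quad&\sum_k\|\hat{\mathbf C}_k\mathbf S_k-\mathbf S_k\hat{\mathbf C}_k+\mathbf P_k-\mathbf P_k^\top\|_F^2\le\epsilon^2,\\
&\mathbf S_k=\mathbf S_k^\top,\quad\operatorname{diag}(\mathbf S_k)=\mathbf 0\ \text{ for all }k,\qquad\sum_j[\mathbf S_1]_{j1}=1.
\end{aligned}\tag{2}
$$

In [1], $f$ is a sum of group Lasso penalties. Here it may be any real-valued function.

To write (2) in vector form, let $\mathbf s_k$ list the entries of $\mathbf S_k$ below the diagonal. Let $\mathbf s$ stack the vectors $\mathbf s_k$, and let $\mathbf p$ stack the vectors $\operatorname{vec}(\mathbf P_k)$. Define three matrices by their action:

- $\boldsymbol\Psi\mathbf s$ stacks the vectors $2\alpha_k\mathbf s_k$ and $2\beta_{k,k'}(\mathbf s_k-\mathbf s_{k'})$ for $k<k'$;
- $\boldsymbol\Sigma\mathbf s$ stacks the vectors $\operatorname{vec}(\hat{\mathbf C}_k\mathbf S_k-\mathbf S_k\hat{\mathbf C}_k)$;
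- $\mathbf M\mathbf p$ stacks the vectors $\operatorname{vec}(\mathbf P_k-\mathbf P_k^\top)$.

These are the matrices of [1], apart from zero rows of $\boldsymbol\Psi$ that affect none of the quantities below. With $\mathcal S$ denoting the set of vectors that satisfy the normalization in (2), the program becomes

$$
\min_{\mathbf s\in\mathcal S,\ \mathbf p}\ \|\boldsymbol\Psi\mathbf s\|_1+f(\mathbf p)\quad\text{s.t.}\quad\|\boldsymbol\Sigma\mathbf s+\mathbf M\mathbf p\|_2\le\epsilon. \tag{2'}
$$

We write $(\mathbf s^*,\mathbf p^*)$ for the vectorized true matrices and $(\hat{\mathbf s},\hat{\mathbf p})$ for any solution. Throughout, we assume the following.

*(AS1) The signals are mutually independent, zero-mean, and Gaussian. Those of graph $k$ have covariance $\mathbf C^{(k)}$ and are stationary in $\mathbf S^{*(k)}$.*

*(AS2) The targets $\mathbf S_k^*$ satisfy the constraints in the last line of (2).*

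*(AS3) The matrix $\boldsymbol\Psi$ has full column rank, as it does when every $\alpha_k$ is positive.*

The first assumption is the sampling model of [1, Theorem 2]. The other two belong to the setting of [1] and are both used in [1, Appendix B].

## IV. Theoretical results

As in [1], let $\mathcal K:=\operatorname{supp}(\boldsymbol\Psi\mathbf s^*)$, $R:=\sum_kR_k$, and

$$
\omega:=\max_{k,i}\max\big\{[\mathbf C_k]_{ii},\,[\mathbf S_k^*\mathbf C_k\mathbf S_k^*]_{ii}\big\}.
$$

The error in the auxiliary matrices is measured by

$$
\alpha:=\|\mathbf M(\hat{\mathbf p}-\mathbf p^*)\|_2=\Big(\sum_k\big\|(\hat{\mathbf P}_k-\hat{\mathbf P}_k^\top)-(\mathbf P_k^*-\mathbf P_k^{*\top})\big\|_F^2\Big)^{1/2}.
$$

### A. Recovery from finitely many signals

Let $n:=\min_kR_k$, and for $t>0$ define

$$
\epsilon_t:=7\,O\,\omega\sqrt{\frac{K+t}{n}\Big(1+\frac tn\Big)}. \tag{3}
$$

**Theorem 1.** *For each $t>0$, the following holds with probability at least $1-e^{-t}$. If $\boldsymbol\Sigma$ has full column rank, then for every tolerance $\epsilon$ and every solution of (2) such that $\epsilon\ge\epsilon_t+\alpha$,*

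$$
\sum_{k=1}^K\|\hat{\mathbf S}_k-\mathbf S_k^*\|_1\le\tau_0\,\epsilon,\qquad\text{where }\ \tau_0:=\frac{8\sqrt{|\mathcal K|}\,\sigma_{\max}(\boldsymbol\Psi)\,\|\boldsymbol\Psi^\dagger\|_{1\to1}}{\sigma_{\min}(\boldsymbol\Sigma)}. \tag{4}
$$

Appendix A contains the proof. Its first step shows that the residual of the true matrices is at most $\epsilon_t$, which makes $(\mathbf s^*,\hat{\mathbf p})$ feasible. Its second step compares this point with the solution.

The key feature of (3) is that $K$ and $t$ are *added*. Bounding the $KO^2$ entries of the residual separately would produce the product $K\log O$, which exceeds the tolerance allowed in [1] by a factor $\sqrt K$. After decoupling, each squared entry instead carries a $\chi^2_1$ factor. Summing these factors over the graphs gives one $\chi^2_K$ variable, whose $L^q$ norm is at most $K+q-1$.

As in [1], the quantity $\alpha$ depends on the solution, and hence on $\epsilon$. This causes no difficulty, because the event in Theorem 1 involves neither.

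### B. Recovery in the asymptotic regime

We now state the main theorem of [1]. Its growth conditions refer to a sequence of problems, and condition 2) means that $\max_kR_k\le\rho n$ for a constant $\rho$.

**Theorem 2** ([1, Theorem 2])**.** *Suppose that*

1. $K=o(\log O)$;
2. $R_1\asymp R_2\asymp\cdots\asymp R_K$;
3. $\log O=o\big(\min\{R/(K^7(\log R)^2),\,(R/K^7)^{1/3}\}\big)$; *and*
4. $\boldsymbol\Sigma$ *has full column rank.*

*There are constants $C_1,C_2>0$ such that, with probability at least $1-e^{-C_2\log O}$, every solution of (2) with $\epsilon=\epsilon_R+\alpha$ and $\epsilon_R\ge C_1O\omega\sqrt{(K\log O)/R}$ satisfies*

$$
\sum_{k=1}^K\|\hat{\mathbf S}_k-\mathbf S_k^*\|_1\le\tau(\epsilon_R+\alpha),\qquad\text{where }\ \tau:=\frac{4\sqrt{|\mathcal K|}\,\sigma_{\max}(\boldsymbol\Psi)\,\|\boldsymbol\Psi^\dagger\|_{1\to1}}{\sigma_{\min}(\boldsymbol\Sigma)}\big(2+\sqrt{|\mathcal K|}\big). \tag{5}
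$$

The norm of $\boldsymbol\Psi^\dagger$ is written $\|\boldsymbol\Psi^\dagger\|_1$ in [1]. The induced norm never exceeds the entrywise one, so (5) covers both readings.

Appendix B deduces Theorem 2 by setting $t=C_2\log O$ in Theorem 1. The deduction gives more than the statement requires. First, $\tau$ can be replaced by $\tau_0=2\tau/(2+\sqrt{|\mathcal K|})$. Second, conditions 1) and 3) can be relaxed to the boundedness of $K/\log O$ and $(K\log O)/R$. Third, $C_2$ can be prescribed arbitrarily. Under conditions 1)–3), one may instead prescribe any $C_1>0$, and the conclusion then holds for all sufficiently large $O$.

## V. Conclusion

We proved the error bound of [1] from a chi-squared moment estimate and a comparison of two feasible points. The hidden nodes enter only through identity (1) and the quantity $\alpha$. The proof uses nothing about the penalty $f$, and nothing about $\mathcal S$ except that it contains the target. It therefore applies unchanged to other regularizers for the hidden nodes, such as the nuclear norm.

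## Appendix A. Proof of Theorem 1

Let $\mathbf D_k:=(\hat{\mathbf C}_k-\mathbf C_k)\mathbf S_k^*$. By (1) and the symmetry of $\hat{\mathbf C}_k$, $\mathbf C_k$, and $\mathbf S_k^*$, the residual of the true matrices is

$$
\zeta:=\|\boldsymbol\Sigma\mathbf s^*+\mathbf M\mathbf p^*\|_2=\Big(\sum_k\|\mathbf D_k-\mathbf D_k^\top\|_F^2\Big)^{1/2}.
$$

**Lemma 1.** *For every $t>0$, we have $\mathbb P(\zeta>\epsilon_t)\le e^{-t}$.*

**Proof.** Let $q:=\lceil t\rceil$. Take an independent copy $(\mathbf X_k')_k$ of the data and set

$$
\mathbf U_k:=(\mathbf X_k+\mathbf X_k')/\sqrt2,\qquad\mathbf V_k:=(\mathbf X_k-\mathbf X_k')/\sqrt2.
$$

By (AS1) and (F1), these $2K$ matrices are independent, and $\mathbf U_k$ and $\mathbf V_k$ have the law of $\mathbf X_k$. Since $\mathbf X_k\mathbf X_k^\top-\mathbf X_k'\mathbf X_k'^\top=\mathbf U_k\mathbf V_k^\top+\mathbf V_k\mathbf U_k^\top$, we have

$$
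\mathbf D_k=\mathbb E[\mathbf W_k+\mathbf W_k'\mid\mathbf X_1,\dots,\mathbf X_K],
$$

where $\mathbf W_k:=\mathbf U_k(\mathbf S_k^*\mathbf V_k)^\top/R_k$ and $\mathbf W_k':=\mathbf V_k(\mathbf S_k^*\mathbf U_k)^\top/R_k$.

Write $\mathbf D:=[\mathbf D_1,\dots,\mathbf D_K]$, and define $\mathbf W$ and $\mathbf W'$ likewise. Then $\zeta\le2\|\mathbf D\|_F$, and $\mathbf W'$ has the same law as $\mathbf W$. The conditional Jensen inequality and Minkowski's inequality give

$$
\|\zeta\|_{L^{2q}}\le2\,\big\|\,\|\mathbf W+\mathbf W'\|_F\big\|_{L^{2q}}\le4\,\big\|\,\|\mathbf W\|_F\big\|_{L^{2q}}.
$$

Squaring and applying Minkowski's inequality in $L^q$, we obtain

$$
\|\zeta^2\|_{L^q}\le16\sum_{i,j=1}^O\Big\|\sum_k[\mathbf W_k]_{ij}^2\Big\|_{L^q}. \tag{6}
$$

Fix $i$ and $j$. The number $R_k[\mathbf W_k]_{ij}$ is the inner product of row $i$ of $\mathbf U_k$ and row $j$ of $\mathbf S_k^*\mathbf V_k$. These rows are independent. Each has $R_k$ i.i.d. zero-mean Gaussian entries, with variances $[\mathbf C_k]_{ii}\le\omega$ and $[\mathbf S_k^*\mathbf C_k\mathbf S_k^*]_{jj}\le\omega$, respectively.

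By (F2), the vector $([\mathbf W_k]_{ij}^2)_k$ therefore has the law of $(c_kA_kB_k/R_k^2)_k$. Here the $c_k\in[0,\omega^2]$ are constants, and the $2K$ variables $A_k\sim\chi^2_{R_k}$ and $B_k\sim\chi^2_1$ are independent. Minkowski's inequality, applied conditionally on $B_1,\dots,B_K$, yields

$$
\Big\|\sum_k[\mathbf W_k]_{ij}^2\Big\|_{L^q}
\le\omega^2\Big\|\sum_k\frac{\|A_k\|_{L^q}}{R_k^2}\,B_k\Big\|_{L^q}
\le\frac{\omega^2}{n}\Big(1+\frac tn\Big)(K+t). \tag{7}
$$

The last step uses (F3) for each $A_k$ and for $\sum_kB_k\sim\chi^2_K$, together with $q-1\le t$ and $R_k\ge n$.

Combining (3), (6), and (7) gives $\|\zeta^2\|_{L^q}\le\frac{16}{49}\epsilon_t^2\le\epsilon_t^2/e$. If $\epsilon_t=0$, then $\zeta=0$ almost surely. Otherwise, Markov's inequality for $\zeta^{2q}$ gives $\mathbb P(\zeta>\epsilon_t)\le e^{-q}\le e^{-t}$. $\square$

The rest of the argument is deterministic. Suppose that $\zeta\le\epsilon_t$ and $\epsilon\ge\epsilon_t+\alpha$. Then

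$$
\|\boldsymbol\Sigma\mathbf s^*+\mathbf M\hat{\mathbf p}\|_2\le\zeta+\alpha\le\epsilon,
$$

so $(\mathbf s^*,\hat{\mathbf p})$ is feasible for (2') by (AS2). We compare its residual and objective value with those of the solution $(\hat{\mathbf s},\hat{\mathbf p})$. The terms in $\hat{\mathbf p}$ cancel, and with $\mathbf h:=\hat{\mathbf s}-\mathbf s^*$ we get

$$
\|\boldsymbol\Sigma\mathbf h\|_2\le2\epsilon,\qquad\|\boldsymbol\Psi\hat{\mathbf s}\|_1\le\|\boldsymbol\Psi\mathbf s^*\|_1. \tag{8}
$$

Because $\boldsymbol\Psi\mathbf s^*$ vanishes outside $\mathcal K$, the second inequality implies

$$
\|(\boldsymbol\Psi\mathbf h)_{\mathcal K^c}\|_1=\|(\boldsymbol\Psi\hat{\mathbf s})_{\mathcal K^c}\|_1\le\|(\boldsymbol\Psi\mathbf s^*)_{\mathcal K}\|_1-\|(\boldsymbol\Psi\hat{\mathbf s})_{\mathcal K}\|_1\le\|(\boldsymbol\Psi\mathbf h)_{\mathcal K}\|_1.
$$

By the Cauchy–Schwarz inequality, the full column rank of $\boldsymbol\Sigma$, and the first inequality in (8),

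$$
\|\boldsymbol\Psi\mathbf h\|_1\le2\|(\boldsymbol\Psi\mathbf h)_{\mathcal K}\|_1\le2\sqrt{|\mathcal K|}\,\sigma_{\max}(\boldsymbol\Psi)\|\mathbf h\|_2\le\frac{4\sqrt{|\mathcal K|}\,\sigma_{\max}(\boldsymbol\Psi)}{\sigma_{\min}(\boldsymbol\Sigma)}\,\epsilon.
$$

Finally, $\mathbf h=\boldsymbol\Psi^\dagger\boldsymbol\Psi\mathbf h$ by (AS3), and each entry of $\mathbf h$ appears twice among the matrices $\hat{\mathbf S}_k-\mathbf S_k^*$. Hence

$$
\sum_k\|\hat{\mathbf S}_k-\mathbf S_k^*\|_1=2\|\mathbf h\|_1\le2\|\boldsymbol\Psi^\dagger\|_{1\to1}\|\boldsymbol\Psi\mathbf h\|_1\le\tau_0\,\epsilon.\qquad\square
$$

## Appendix B. Proof of Theorem 2

Let $a:=K/\log O$ and $b:=(\log O)/n$. Condition 1) says that $a\to0$. Since $R\ge K$, condition 2) gives $(R/K^7)^{1/3}\le R/K\le\rho n$, so $b\to0$ by condition 3).

Take $t=C_2\log O$ in (3). Using $1/n\le\rho K/R$, we find

$$
\epsilon_t^2\le49\rho\,(a+C_2)(1+bC_2)\,O^2\omega^2\,\frac{K\log O}{R}.
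$$

Thus $\epsilon_t\le\epsilon_R$ whenever

$$
C_1^2\ge49\rho\,(a+C_2)(1+bC_2). \tag{9}
$$

As $a$ and $b$ are bounded, every $C_2>0$ admits a constant $C_1$ for which (9) holds along the whole sequence. If instead $C_1>0$ is given, then $C_2=C_1^2/(50\rho)$ satisfies (9) for all sufficiently large $O$.

Under (9), we have $\epsilon=\epsilon_R+\alpha\ge\epsilon_t+\alpha$. Since $\tau_0\le\tau$, Theorem 1 and condition 4) yield (5) with probability at least $1-e^{-C_2\log O}$. $\square$
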